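# SECOND-ORDER METHODS WITH THE FOURTH-ORDER RATE OF CONVERGENCE IN THE MAXIMUM AND SPECTRAL NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superfast second-order methods for convex minimization converge at the rate of third-order schemes. In the Euclidean norm, no further smoothness of the objective improves this rate. We show that in the maximum norm and in the spectral norm one more order can be gained. For convex functions with bounded fourth and fifth derivatives, we construct a second-order method convergent as $O(k^{-4})$, up to a logarithmic factor, where $k$ is the number of iterations. This is the optimal rate of *fourth-order* methods in these norms, where the classical second- and third-order rates are $O(k^{-2})$ and $O(k^{-3})$. An iteration needs one Hessian, two gradients, and one convex quadratic minimization. The method uses no smoothness constants and no auxiliary search. More generally, an oracle of any even order $p$ suffices for the rate $O(k^{-(p+2)})$. In $\ell_q$-norms with $p+2\le q<\infty$, we get this rate without logarithmic or dimensional factors. No deterministic method of order $p$ or $p+1$ has a better exponent, even on polynomials.

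**Key words.** convex optimization, tensor methods, non-Euclidean norms, Grothendieck inequality, lower complexity bounds

**AMS subject classification.** 90C25

## 1. Introduction

**Motivation.** Nesterov [13, 14] discovered that the order of a method need not agree with the order of smoothness of its problem class. For convex functions with bounded fourth derivative, he constructed in [13] a second-order method with the rate $O(k^{-5})$, which is optimal for third-order schemes (see also [12]). Ahookhosh and Nesterov [1] extended this approach to higher orders. These results lead to a general question: *how fast can a method of a given order be if the objective is as smooth as we wish?*

For the Euclidean norm, the answer is known. The lower bounds of [2] and the recent results of Dorn [8] show that a method of even order gains exactly one order. In particular, $O(k^{-5})$ is the final rate of second-order methods.

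For problems on boxes or spectral balls, the Euclidean bounds contain powers of the dimension, and the natural norms are the maximum norm and the spectral norm. In these norms, methods of order $p$ converge as $O(k^{-p})$ on functions with Lipschitz $p$th derivative [5, 7]. Contreras, Guzmán, and Martínez-Rubio [5], extending [10], proved that this rate is optimal up to logarithms. For $\ell_q$-norms with $q\ge2$, they found the optimal exponent $p+\frac{p+1}{q}$. Thus, a transfer of the superfast technique to the maximum norm can give a second-order method the rate $O(k^{-3})$ at best.

We show that the true exponent is four. Let $D$ be the diameter of the feasible set, and let $M_j(f)$ bound the $j$th derivative of the objective, both in the maximum or the spectral norm. Our second-order method ensures

$$
f(x_k)-f^*\le \tilde O\left(\frac{M_4(f)D^4+M_5(f)D^5}{k^4}\right)+\frac{f(x_0)-f^*}{k^5}. \tag{1.1}
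$$

The dimension enters only the hidden logarithm. No bound on the second or third derivative is needed. To our knowledge, this rate was not known even for third-order methods. We prove the corresponding result for every oracle order $p\ge2$, together with matching lower bounds.

The two orders are gained by different mechanisms. The first is that of [13, 14]: convexity controls an odd derivative by the neighboring even ones. The second works only along the whole trajectory. In the maximum norm, all steps of the auxiliary sequence may be long, so estimating the error of each step separately loses a factor of $k$. We use a variable metric which bounds the total squared movement of *each coordinate*. A multilinear Grothendieck inequality then bounds the sum of all errors at once, provided that the fourth derivative has small variation along the trajectory.

Several tools come from earlier work. Our scheme combines the contracting proximal iteration [6] with the optimistic use of Taylor models [11]. Extrapolation was used in [8] to reduce the cost of superfast steps in the Euclidean case. Metrics driven by the movement of the iterates appear in the first-order methods [3, 9]. Multilinear Grothendieck inequalities are due to Blei [4] and Tonge [16].

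**Contents.** Section 2 bounds the error of a Taylor model of even degree. In section 3, we present the method and an estimate valid in any norm. Section 4 bounds the accumulated error. In section 5, we choose the prox-functions and derive the rates of convergence (Theorems 5.1 and 5.2). Section 6 gives the lower bounds. One matrix inequality is proved in the appendix.

**Notation and generalities.** Let $\mathbb E$ be the space of real symmetric $n\times n$ matrices with a fixed block-diagonal structure, and let $\langle g,x\rangle=\operatorname{tr}(gx)$. We identify diagonal matrices with vectors of $\mathbb R^n$. We consider two settings.

- *Spectral setting* ($q=\infty$). Here $\|x\|$ is the spectral norm. For diagonal matrices, it is the maximum norm.
- *$\ell_q$-setting* ($2\le q<\infty$). Here $\mathbb E=\mathbb R^n$, and $\|x\|$ is the $\ell_q$-norm.

A function of a rectangular matrix fits the first setting, with the same constants, as a function of the off-diagonal block of a symmetric matrix.

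For a multilinear form $T$, put $\|T\|=\max\{|T[h_1,\dots,h_j]|:\|h_i\|\le1\}$. Let $M_j(f)=\sup_x\|D^jf(x)\|$. Throughout the paper, $p\ge2$ is even and

$$m=p+2.$$

The letters $C$ and $c$ denote positive constants which depend only on $m$, and also on $q$ if it is finite. Their values may change from line to line.

We solve the problem

$$
f^*=f(x^*)=\min_{x\in Q}f(x), \tag{1.2}
$$

where $Q\subset\mathbb E$ is a compact convex set of diameter at most $D$. The function $f$ is convex and $m$ times continuously differentiable on $\mathbb E$, with $M_m(f)<\infty$. Define

$$
\omega(r)=\sup_{\|x-y\|\le r}\|D^mf(x)-D^mf(y)\|,\qquad \mu(r)=r^m\omega(r).
$$

The function $\omega$ is nondecreasing, and for $\lambda>0$,

$$
\omega(\lambda r)\le\lceil\lambda\rceil\,\omega(r),\qquad \omega(r)\le\min\{2M_m(f),\,M_{m+1}(f)\,r\}. \tag{1.3}
$$

Finally, we use the linear model, the Bregman distance, and the Taylor model of degree $p$:

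$$
\ell_x(y)=f(x)+\langle\nabla f(x),y-x\rangle,\qquad \beta(x,y)=f(y)-\ell_x(y),
$$

$$
\Omega_x(y)=\sum_{j=0}^{p}\frac1{j!}D^jf(x)[y-x]^j.
$$

The function $\beta(x,\cdot)$ is convex and nonnegative. The Bregman distance of another function $\rho$ is denoted by $\beta_\rho$.

## 2. Taylor models of even degree

In this section and the next one, the norm is arbitrary. We first show that, up to a small additive error, $\beta$ behaves like a quasi-metric.

**Lemma 2.1.** *Let $x,y,h\in\mathbb E$ and $\|h\|\le r$. Then*

$$
\beta(y,y+sh)\le C[\beta(y,y+h)+\mu(r)],\qquad |s|\le3, \tag{2.1}
$$

$$
|D^jf(y)[h]^j|\le C[\beta(y,y+h)+\mu(r)],\qquad 2\le j\le m, \tag{2.2}
$$

$$
\beta(y,y+h)\le C[\beta(x,y)+\beta(x,y+h)+\mu(r)]. \tag{2.3}
$$

*Proof.* Let $\varphi(s)=\beta(x,y+sh)$, and let $P$ be its Taylor polynomial of degree $m$ at zero. On $[-3,3]$ we have $|\varphi^{(m)}(s)-\varphi^{(m)}(0)|\le3\mu(r)$. Hence, $|\varphi^{(j)}-P^{(j)}|\le C\mu(r)$ on this interval for $0\le j\le m$.

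By convexity, $0\le\varphi\le\varphi(0)+\varphi(1)$ on $[0,1]$. All norms on the polynomials of degree at most $m$ are equivalent. Applying this to $P$, we get

$$
|\varphi^{(j)}(s)|\le C[\varphi(0)+\varphi(1)+\mu(r)],\qquad |s|\le3,\quad 0\le j\le m.
$$

The choice $x=y$ gives (2.1) and (2.2). Inequality (2.3) follows from the identity $\beta(y,y+h)=\varphi(1)-\varphi(0)-\varphi'(0)$. $\square$

Now we can eliminate the derivative of order $m-1$ from the error of the model. Denote

$$
\mathcal R_y(h,g)=\sum_{j=0}^m\left|D^mf(y)[h]^{m-j}[g]^j\right|.
$$

It is important not to replace this quantity by its upper bound in terms of norms.

**Lemma 2.2.** *Let $\|h\|,\|g\|\le r$, and let $\beta(y,y+h+sg)\le B$ for all $|s|\le1$. Then for any $\lambda\ge1$,*

$$
|\langle\nabla f(y+h)-\nabla\Omega_y(y+h),g\rangle|\le C\left[\frac B\lambda+\lambda\mathcal R_y(h,g)+\lambda^2\mu(r)\right]. \tag{2.4}
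$$

*Proof.* Denote the expression in square brackets by $U$. Let $z=h+sg$ with $|s|\le1$. By convexity and Taylor's formula,

$$
0\le\beta(y,y\pm\lambda z)\le\sum_{j=2}^m\frac{(\pm\lambda)^j}{j!}D^jf(y)[z]^j+C\lambda^{m+1}\mu(r).
$$

By (2.2), the terms with $j\le m-2$ do not exceed $C\lambda^{m-2}(B+\mu(r))$. The term with $j=m$ does not exceed $C\lambda^m\mathcal R_y(h,g)$. Since $m-1$ is odd, we can choose the sign so that the remaining term is nonpositive. Dividing by $\lambda^{m-1}$, we obtain

$$
\left|D^{m-1}f(y)[h+sg]^{m-1}\right|\le CU,\qquad |s|\le1.
$$

Thus, all coefficients of this polynomial in $s$ are bounded by $CU$. In particular, $|D^{m-1}f(y)[h]^{m-2}[g]|\le CU$. Finally, the inner product in (2.4) differs by at most $\mu(r)$ from

$$
\frac{D^{m-1}f(y)[h]^{m-2}[g]}{(m-2)!}+\frac{D^mf(y)[h]^{m-1}[g]}{(m-1)!}.\qquad\square
$$

## 3. Contracting method with variable prox-function

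Put $A_t=(t+1)^{m+1}$ for $t\ge-1$. For $t\ge0$, put $a_t=A_t-A_{t-1}$ and $\tau_t=a_t/A_t$. The sequence $\tau_t$ is decreasing, and

$$
\frac1{t+1}\le\tau_t\le\min\left\{1,\frac{m+1}{t+1}\right\}. \tag{3.1}
$$

The method uses differentiable convex prox-functions $0\le\rho_0\le\rho_1\le\dots$ which vanish at the starting point. We specify them in section 5.

> **Contracting Method of Order $p$ with Variable Prox-Function** $\qquad$ (3.2)
>
> **Initialization.** Choose $x_0\in Q$. Set $w_0=x_0$ and $\psi_0=\rho_0$.
>
> **Iteration $t\ge1$.**
>
> 1. Set $y_t=x_{t-1}+\tau_t(w_{t-1}-x_{t-1})$.
> 2. Find a stationary point $w_t$ of the problem
> $$\min_{w\in Q}\left\{\psi_{t-1}(w)+A_t\,\Omega_{y_t}\big(y_t+\tau_t(w-w_{t-1})\big)\right\}.$$
> 3. Set $d_t=w_t-w_{t-1}$ and $x_t=y_t+\tau_td_t$.
> 4. Choose $\rho_t$, and set $\psi_t=\rho_t+\sum_{i=1}^ta_i\ell_{x_i}$.

Stationarity at step 2 means that $w_t\in Q$ and

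$$
\langle\nabla\psi_{t-1}(w_t)+a_t\nabla\Omega_{y_t}(x_t),\,w-w_t\rangle\ge0,\qquad w\in Q. \tag{3.3}
$$

Any minimizer has this property. Since $x_t=(1-\tau_t)x_{t-1}+\tau_tw_t$, all test points are feasible. Each iteration calls the oracle of order $p$ at $y_t$ and computes one gradient at $x_t$.

For the analysis, fix $k\ge1$. We append to the first $k$ iterations a fictitious step: put $w_{k+1}=x^*$, and define $y_{k+1}$, $d_{k+1}$, and $x_{k+1}$ by steps 1 and 3. Put also $x_{-1}=x_0$, $\rho_{-1}=\rho_0$, and

$$
\Delta_t=f(x_t)-f^*,\qquad V=\sum_{t=1}^{k+1}\beta_{\rho_{t-2}}(w_{t-1},w_t),\qquad r_t=\frac{3(m+1)D}{t}.
$$

In view of (1.3),

$$
t\,\omega(r_t)\le Ck\,\omega(D/k),\qquad 1\le t\le k. \tag{3.4}
$$

**Lemma 3.1.** *Method (3.2) satisfies the inequality*

$$
A_k\Delta_k+V\le\Delta_0+\rho_k(x^*)+C\sum_{t=1}^kt\,\mathcal R_{y_t}(d_t,d_{t+1})+Ck^2D^m\omega(D/k). \tag{3.5}
$$

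*Proof.* We proceed in three steps.

1\. Denote $e_t=a_t(\nabla f(x_t)-\nabla\Omega_{y_t}(x_t))$. Since $\psi_t\ge\psi_{t-1}+a_t\ell_{x_t}$, condition (3.3) gives, for $1\le t\le k$,

$$
\psi_t(w_{t+1})\ge\psi_{t-1}(w_t)+\beta_{\rho_{t-1}}(w_t,w_{t+1})+a_t\ell_{x_t}(w_t)+\langle e_t,d_{t+1}\rangle. \tag{3.6}
$$

Put $b_t=\beta(x_t,x_{t-1})$ for $0\le t\le k$. As $a_tw_t=A_tx_t-A_{t-1}x_{t-1}$, we have

$$
a_t\ell_{x_t}(w_t)=A_tf(x_t)-A_{t-1}f(x_{t-1})+A_{t-1}b_t.
$$

Put also $b_{k+1}=\beta(x_k,x_{k+1})$. By convexity, $b_{k+1}\le\tau_{k+1}\beta(x_k,x^*)$, and so $A_kb_{k+1}\le a_k\beta(x_k,x^*)$. Therefore,

$$
\psi_k(x^*)\le(A_k-1)f^*-A_kb_{k+1}+\rho_k(x^*).
$$

Finally, $\psi_0(w_1)=\beta_{\rho_0}(w_0,w_1)$. Summing (3.6), we obtain

$$
A_k\Delta_k+V+\sum_{t=1}^{k+1}A_{t-1}b_t\le\Delta_0+\rho_k(x^*)+\sum_{t=1}^k|\langle e_t,d_{t+1}\rangle|. \tag{3.7}
$$

2\. Fix $t\in\{1,\dots,k\}$, and consider the six points

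$$
x_{t-2},\quad x_{t-1},\quad x_t,\quad x_{t+1},\quad y_t,\quad y_{t+1}.
$$

By (3.1), their mutual distances are at most $r_t$. Let $B_t=b_{t-1}+b_t+b_{t+1}+\mu(r_t)$. We claim that

$$
\beta(u,v)\le CB_t\quad\text{for any two of these points } u,v. \tag{3.8}
$$

By (2.3), this relation is symmetric and transitive, at the cost of increasing $C$. It holds for consecutive points $x_i$ by the definition of $B_t$. Further, $y_1=x_0$, and for $i\ge2$,

$$
y_i=x_{i-1}+\theta_i(x_{i-1}-x_{i-2}),\qquad \theta_i=\frac{\tau_i(1-\tau_{i-1})}{\tau_{i-1}}\in[0,1].
$$

By (2.1), the relation holds for the pairs $(x_{t-1},y_t)$ and $(x_t,y_{t+1})$. This proves (3.8).

Let $h=x_t-y_t=\tau_td_t$ and $g=x_{t+1}-y_{t+1}=\tau_{t+1}d_{t+1}$. The point $y_t+h+sg$ is the average of

$$
y_t+3(x_t-y_t),\qquad y_t+3s(x_{t+1}-y_t),\qquad y_t-3s(y_{t+1}-y_t).
$$

By (3.8), (2.1), and convexity, $\beta(y_t,y_t+h+sg)\le CB_t$ for $|s|\le1$. Since $a_t/\tau_{t+1}\le CA_t$, Lemma 2.2 gives, for any $\lambda\ge1$,

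$$
|\langle e_t,d_{t+1}\rangle|\le CA_t\left[\frac{b_{t-1}+b_t+b_{t+1}}\lambda+\lambda\tau_t^m\mathcal R_{y_t}(d_t,d_{t+1})+\lambda^2\mu(r_t)\right]. \tag{3.9}
$$

3\. Note that $b_0=0$ and $A_{t+1}\le3^{m+1}A_{t-1}$ for $t\ge1$. Choose $\lambda$ large enough, depending only on $m$. Then, after summation, the terms of (3.9) containing $b_i$ are absorbed by the left-hand side of (3.7). For the other terms, we use $A_t\tau_t^m\le Ct$ and the bound $A_t\mu(r_t)\le CkD^m\omega(D/k)$, which follows from (3.4). $\square$

*Remark 1.* The trivial bound $\mathcal R_{y_t}(d_t,d_{t+1})\le CM_m(f)D^m$ and the choice $\rho_t\equiv0$ already give the rate $O(k^{-(p+1)})$ in any norm. This is the usual gain of one order. For the second one, the sum in (3.5) must grow as $k$ rather than $k^2$.

## 4. Accumulation of errors

For a finite sequence $u=(u_t)$ in $\mathbb E$, denote

$$
\sigma(u)=\Big\|\Big(\sum_tu_t^2\Big)^{1/2}\Big\|.
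$$

In the maximum norm, $\sigma(u)^2$ can be much smaller than $\sum_t\|u_t\|^2$.

For the maximum norm, the next lemma is a form of the inequalities in [4, 16]. For bilinear forms on matrices, it is the noncommutative Grothendieck inequality of Pisier and Haagerup (see [15]). We prove the version we need by the truncation argument which is classical in this field.

**Lemma 4.1.** *Let $m\le q\le\infty$. For any $m$-linear form $T$ on $\mathbb E$ and any sequences $u^1,\dots,u^m$ of the same finite length,*

$$
\sum_t|T[u_t^1,\dots,u_t^m]|\le C\|T\|\,\sigma(u^1)\cdots\sigma(u^m). \tag{4.1}
$$

*Proof.* We may assume that $\sigma(u^j)\le1$ for all $j$. Changing the signs of $u_t^1$, we may also assume that all values $T[u_t^1,\dots,u_t^m]$ are nonnegative.

Let $N$ be the length of the sequences. Let $\varepsilon^1,\dots,\varepsilon^{m-1}$ be independent and uniform on $\{-1,1\}^N$, and let $\varepsilon^m$ be their coordinatewise product. We write $\operatorname{Ave}$ for expectation. A function $F:\{-1,1\}^N\to\mathbb E$ has the expansion $F(\varepsilon)=\sum_S\hat F(S)\prod_{t\in S}\varepsilon_t$. By orthogonality,

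$$
\Lambda(F_1,\dots,F_m)\stackrel{\rm def}{=}\operatorname{Ave}T[F_1(\varepsilon^1),\dots,F_m(\varepsilon^m)]=\sum_ST[\hat F_1(S),\dots,\hat F_m(S)]. \tag{4.2}
$$

So the left-hand side of (4.1) equals $\Lambda(X_1,\dots,X_m)$, where $X_j(\varepsilon)=\sum_t\varepsilon_tu_t^j$.

Let $q<\infty$. Khintchine's inequality states that $\operatorname{Ave}|\sum\varepsilon_t\alpha_t|^q\le(q\sum\alpha_t^2)^{q/2}$ for real $\alpha_t$. Applied to each coordinate, it gives $(\operatorname{Ave}\|X_j\|^q)^{1/q}\le\sqrt q$. Since $q\ge m$, Hölder's inequality proves (4.1) with $C=q^{m/2}$.

Let $q=\infty$. Denote by $K$ the supremum of the left-hand side of (4.1) over all lengths and all sequences with $\sigma(u^j)\le1$. It is finite because $\sum_t\|u_t^j\|^2\le n$. Put $|F|=\|\operatorname{Ave}F^2\|^{1/2}$. As $\operatorname{Ave}F^2=\sum_S\hat F(S)^2$, identity (4.2) implies

$$
|\Lambda(F_1,\dots,F_m)|\le K|F_1|\cdots|F_m|. \tag{4.3}
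$$

Omitting the index $j$ and using $(Z+Z^T)^2\preceq2(ZZ^T+Z^TZ)$, we have

$$
\operatorname{Ave}X^4=\Big(\sum_tu_t^2\Big)^2+\sum_{s<t}(u_su_t+u_tu_s)^2\preceq I+2\sum_{s,t}u_su_t^2u_s\preceq3I.
$$

Let $Y$ be obtained from $X$ by truncating its eigenvalues to $[-m,m]$. Then $\|Y\|\le m$ and $|Y|\le|X|\le1$. Since $|s|-m\le s^2/(4m)$ for real $s$, we have $(X-Y)^2\preceq X^4/(16m^2)$. Hence, $|X-Y|\le1/(2m)$.

Replace $X_j$ by $Y_j$ one at a time. By (4.3), each replacement changes $\Lambda$ by at most $K/(2m)$. Therefore,

$$
\Lambda(X_1,\dots,X_m)\le m^m\|T\|+\tfrac12K.
$$

Taking the supremum, we get $K\le2m^m\|T\|$. $\square$

The forms in (3.5) change with $t$, so we apply Lemma 4.1 to their increments. Denote

$$
W_k=kD^m\big[M_m(f)+k\,\omega(D/k)\big],\qquad \xi=\frac1D\,\sigma(d_1,\dots,d_{k+1}).
$$

By (1.3),

$$
W_k\le kD^m\big[M_m(f)+\min\{2kM_m(f),\,M_{m+1}(f)D\}\big]. \tag{4.4}
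$$

**Corollary 4.2.** *Let $m\le q\le\infty$. Then*

$$
A_k\Delta_k+V\le\Delta_0+\rho_k(x^*)+CW_k(1+\xi^m). \tag{4.5}
$$

*Proof.* Let $T_0=0$ and $T_t=tD^mf(y_t)$ for $t\ge1$. We have $\|y_t-y_{t-1}\|\le r_{t-1}$ for $t\ge2$. Hence, by (3.4),

$$
\|T_t-T_{t-1}\|\le M_m(f)+Ck\,\omega(D/k),\qquad 1\le t\le k.
$$

For every $j\in\{0,\dots,m\}$, Lemma 4.1 gives

$$
\begin{aligned}
\sum_{t=1}^k\left|T_t[d_t]^{m-j}[d_{t+1}]^j\right|
&\le\sum_{s=1}^k\sum_{t=s}^k\left|(T_s-T_{s-1})[d_t]^{m-j}[d_{t+1}]^j\right|\\
&\le C(D\xi)^m\sum_{s=1}^k\|T_s-T_{s-1}\|\;\le\; CW_k\xi^m.
\end{aligned}
$$

Sum over $j$ and substitute in (3.5). $\square$

## 5. Rates of convergence

We now choose prox-functions for which $V$ compensates for both $\rho_k(x^*)$ and the growth of $\xi$.

**5.1. Maximum norm and spectral norm.** Take any $\delta>0$, and define

$$
\begin{gathered}
\rho_t(x)=\tfrac12\operatorname{tr}\big(G_t(x-x_0)^2\big),\\
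G_0=\frac{\delta}{nD^2}I,\qquad G_t=G_{t-1}+\frac1{4D^2}G_{t-1}^{1/2}d_t^2G_{t-1}^{1/2}.
\end{gathered} \tag{5.1}
$$

These functions are convex and nondecreasing in $t$, and $\beta_{\rho_t}(x,x+h)=\frac12\operatorname{tr}(G_th^2)$. In the maximum norm, rule (5.1) multiplies the weight of the $i$th coordinate by $1+d_{t,i}^2/(4D^2)$.

**Theorem 5.1.** *In the spectral setting, method (3.2), (5.1) ensures, for all $k\ge1$,*

$$
f(x_k)-f^*\le\frac1{(k+1)^{m+1}}\left[\Delta_0+\delta+CW_k\ln^m\left(2n\Big(1+\frac{\Delta_0+W_k}{\delta}\Big)\right)\right]. \tag{5.2}
$$

*In particular, if $M_{p+2}(f)$ and $M_{p+3}(f)$ are finite, this method of order $p$ converges as $O(k^{-(p+2)})$ up to a logarithmic factor.*

*Proof.* Put $G_{-1}=G_0$. Since $\|d_t\|\le D$, we have $G_{t-1}\preceq2G_{t-2}$ for $t\ge1$. Hence,

$$
V\ge\frac14\sum_{t=1}^k\operatorname{tr}(G_{t-1}d_t^2)=D^2\operatorname{tr}G_k-\delta.
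$$

On the other hand, $\rho_k(x^*)\le\frac12D^2\operatorname{tr}G_k$.

Let $\kappa=nD^2\|G_k\|/\delta\ge1$. Apply Lemma 7.1 to the matrices $nD^2G_t/\delta$, with $P_t=d_t^2/(4D^2)$. Since also $d_{k+1}^2\preceq D^2I$, we get

$$
\xi^2\le\frac8{\pi^2}(4+\ln\kappa)^2+1\le(4+\ln\kappa)^2.
$$

As $D^2\operatorname{tr}G_k\ge\delta\kappa/n$, inequality (4.5) gives

$$
A_k\Delta_k+\frac{\delta\kappa}{2n}\le\Delta_0+\delta+CW_k(4+\ln\kappa)^m. \tag{5.3}
$$

We have $\Delta_k\ge0$ and $(4+\ln\kappa)^m\le C\sqrt\kappa$. Thus, (5.3) implies

$$
\sqrt\kappa\le Cn\Big(1+\frac{\Delta_0+W_k}\delta\Big).
$$

Substituting this bound in the right-hand side of (5.3), we obtain (5.2). The last assertion follows from (4.4). $\square$

Consider the case $p=2$. Then step 2 minimizes over $Q$ the strictly convex quadratic function

$$
\Big\langle a_t\nabla f(y_t)+\sum_{i=1}^{t-1}a_i\nabla f(x_i),\,w\Big\rangle+\frac{a_t^2}{2A_t}D^2f(y_t)[w-w_{t-1}]^2+\rho_{t-1}(w).
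$$

The method depends only on $D$ and $\delta$, and a small $\delta$ affects only the logarithm. For $\delta\le M_4(f)D^4+M_5(f)D^5$, Theorem 5.1 gives (1.1). If the fifth derivative is unbounded, the same method still converges as $\tilde O(k^{-3})$.

For $p\ge4$, the auxiliary problem can be nonconvex. It needs no further calls of the oracle, but we make no claim about its arithmetic cost.

**5.2. $\ell_q$-norms.** For finite $q$, the logarithms disappear. Let $S_{-1}=S_0=0$ and $S_t=\sum_{i=1}^td_i^2$, with powers understood coordinatewise. Define

$$
\rho_t(x)=\frac\delta{D^q}\left[\frac12\big\langle S_t^{q/2-1},(x-x_0)^2\big\rangle+\frac1q\|x-x_0\|^q\right]. \tag{5.4}
$$

**Theorem 5.2.** *Let $m\le q<\infty$. There is a constant $C_*=C_*(m,q)$ such that, for any positive $\delta\ge C_*W_k$, method (3.2), (5.4) ensures*

$$
f(x_k)-f^*\le\frac{\Delta_0+C\delta}{(k+1)^{m+1}}.
$$

*In particular, if $M_m(f)\le L$ and $M_{m+1}(f)\le M$ with $L>0$, then the choice $\delta=C_*kD^m(L+MD)$ gives*

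$$
f(x_k)-f^*\le\frac{C(L+MD)D^m}{k^m}+\frac{\Delta_0}{k^{m+1}}. \tag{5.5}
$$

*Proof.* The function $|s|^q$ is uniformly convex of degree $q$. Therefore,

$$
V\ge\frac{c\,\delta}{D^q}\sum_{t=1}^{k+1}\left[\big\langle S_{t-2}^{q/2-1},d_t^2\big\rangle+\|d_t\|^q\right].
$$

Put $d_0=0$. Since $S_t=S_{t-2}+d_{t-1}^2+d_t^2$, in each coordinate we have

$$
S_t^{q/2}-S_{t-1}^{q/2}\le\frac q2S_t^{q/2-1}d_t^2\le C\left[S_{t-2}^{q/2-1}d_t^2+|d_{t-1}|^q+|d_t|^q\right].
$$

Summing over $t$ and over the coordinates, we get $V\ge c_1\delta\xi^q$ with $c_1=c_1(q)>0$. By Hölder's inequality, $\rho_k(x^*)\le\delta(1+\xi^{q-2})$. As $\xi^m\le1+\xi^q$, inequality (4.5) yields

$$
A_k\Delta_k\le\Delta_0+\delta\big(1+\xi^{q-2}-c_1\xi^q\big)+C_1W_k(2+\xi^q)
$$

with $C_1=C_1(m,q)$. Take $C_*=2C_1/c_1$. Then the right-hand side is at most

$$
\Delta_0+\delta\big(1+c_1+\xi^{q-2}-\tfrac12c_1\xi^q\big)\le\Delta_0+C\delta.\qquad\square
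$$

Thus, for every $q>4$, our second-order method has a better exponent than the third-order rate $O(k^{-(3+4/q)})$ of [5].

## 6. Lower complexity bounds

The first construction below is a version of the polynomial chain used for Euclidean lower bounds (see [2]). The second is a smoothed maximum of shifted linear functions, as in [5, 10]. We give full proofs because we need to control two derivatives simultaneously. An oracle is *local* if its answer at a point depends only on the values of the function in an arbitrarily small neighborhood of that point. Oracles of all orders are local.

**Theorem 6.1.** *Let $k\ge1$, $n\ge6k^2$, $L>0$, and $M\ge0$. Let $Q$ be the ball of diameter $D$ centered at $x_0=0$. Consider a deterministic method which makes at most $k$ calls of the oracle and returns a point $\hat x$.*

1. *Let $2\le q\le\infty$, and let the oracle have order at most $m-1$. Then there is a convex polynomial $f$ of degree $m$ with $M_m(f)\le L$ such that*
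$$
f(\hat x)-f^*\ge c\,LD^mk^{-\max\{m,\;m-1+m/q\}}. \tag{6.1}
$$
2. *Let $q=\infty$, and let the oracle be local. Then there is a smooth convex function $f$ with $M_m(f)\le L$ and $M_{m+1}(f)\le M$ such that*
$$
f(\hat x)-f^*\ge\frac{c\,D^m\min\{kL,MD\}}{k^m\ln^{2m}(2k)}. \tag{6.2}
$$

*In both cases, $f(x_0)-f^*\le LD^m$.*

*Proof.* Our functions depend only on the diagonal of $x$. Taking the diagonal maps the spectral ball onto the cube, so it suffices to consider $\mathbb E=\mathbb R^n$.

Let $R=D/2$, and choose $N=2^l$ with $k+1\le N\le2k$. Adding idle calls, we may assume that the test points are $z_1,\dots,z_{N-1}$ and the output is $z_N$. Select $N$ disjoint blocks of $N+1$ coordinates. When $z_j$ becomes known, choose a linear function $\zeta_j$ of unit dual norm, supported on the $j$th block, such that

$$
\zeta_j(z_i)=0,\qquad 1\le i\le j. \tag{6.3}
$$

The map $x\mapsto(\zeta_1(x),\dots,\zeta_N(x))$ sends the unit $\ell_q$-ball onto the unit $\ell_q$-ball of $\mathbb R^N$. We will check that the answer of the oracle at $z_i$ depends only on $\zeta_1,\dots,\zeta_i$. This makes the sequential construction consistent.

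1\. Put $\zeta_0\equiv RN^{-1/q}$ and

$$
f(x)=\gamma\sum_{j=1}^N\big(\zeta_{j-1}(x)-\zeta_j(x)\big)^m,\qquad \gamma=\frac{L}{2^m\,m!\,N^{\max\{0,\,1-m/q\}}}.
$$

By Hölder's inequality, $M_m(f)\le L$. By (6.3), the terms with $j>i$ vanish at $z_i$ together with their derivatives of order less than $m$. So the construction is consistent.

There is a feasible point with $\zeta_j=\zeta_0$ for all $j$. Hence, $f^*=0$, and $f(0)=\gamma\zeta_0^m\le LD^m$. Since $\zeta_N(z_N)=0$, Jensen's inequality gives $f(z_N)\ge\gamma N(\zeta_0/N)^m$. This is (6.1).

2\. Let $\chi$ be the convolution of $|\cdot|$ with a fixed smooth even probability density supported on $[-1,1]$. Define

$$
\Gamma(a,b)=\frac{a+b}2+\chi\Big(\frac{a-b}2\Big).
$$

This function is convex and nondecreasing in each argument. It lies between $\max\{a,b\}$ and $\max\{a,b\}+1$, and it equals $\max\{a,b\}$ when $|a-b|\ge2$.

Let $F:\mathbb R^N\to\mathbb R$ be computed by a complete binary tree of depth $l$ with $\Gamma$ at every inner node. Then $F$ is convex, and $\max_ju_j\le F(u)\le\max_ju_j+l$. We need two more properties.

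First, in the maximum norm,

$$
\|DF\|\le1,\qquad \|D^jF\|\le Cl^{j-1},\quad 2\le j\le m+1. \tag{6.4}
$$

Indeed, each level of the tree is a map whose first derivative has norm at most one and whose higher derivatives are bounded by $C$. By the chain rule and induction on $j$, adding one level increases the bound on the $j$th derivative by at most $Cl^{j-2}$.

Second,

$$
\partial_jF(u)=0\quad\text{whenever}\quad u_j<\max_iu_i-3l. \tag{6.5}
$$

To see this, follow the path from the $j$th leaf to the root. If at every node the other input exceeded the input on the path by at most $2$, we would have $F(u)\le u_j+3l$, which is impossible. So at some node the derivative with respect to the input on the path is zero.

Now put $\eta=R/(8lN)$ and

$$
f(x)=\gamma\eta F(u(x)),\qquad u_j(x)=\frac{\zeta_j(x)}\eta-4lj.
$$

For $j>i$, we have $u_j(z_i)\le u_i(z_i)-4l$. By (6.5), near $z_i$ the function $f$ does not change if all $\zeta_j$ with $j>i$ are replaced by zero. So the construction is consistent.

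At the output, $f(z_N)\ge\gamma\eta\,u_N(z_N)=-\gamma R/2$. At a feasible point with all $\zeta_j=-R$, the value of $f$ is at most $-\gamma R$. Thus, $f(z_N)-f^*\ge\gamma R/2$. By (6.4), the bounds on the derivatives hold for

$$
\gamma=c\min\{L(\eta/l)^{m-1},\;M(\eta/l)^m\}
$$

with a sufficiently small $c\le1$. This gives (6.2). Finally, $f(0)-f^*\le\gamma R\le LD^m$. $\square$

Let $\mathcal F(L,M)$ be the class of convex functions with $M_m(f)\le L$, $M_{m+1}(f)\le M$, and $f(x_0)-f^*\le LD^m$.

**Corollary 6.2.** *In the spectral setting, let $Q$ be the ball of diameter $D$ centered at $x_0$. Let $k\ge2$ and $n\ge6k^2$. For an oracle of order $m-2$ or $m-1$, the best worst-case residual of deterministic methods on $\mathcal F(L,M)$ after $k$ calls is*

$$
\frac{D^m}{k^m}\big[L+\min\{kL,MD\}\big],
$$

*up to factors polynomial in $\ln(nk)$.*

*Proof.* For the upper bound, apply Theorem 5.1 and (4.4) with $\delta=LD^m$ and $\lfloor k/2\rfloor$ iterations. For the lower bound, take the larger of (6.1) and (6.2). The polynomials in (6.1) belong to the class because $M_{m+1}(f)=0$ for them. $\square$

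We can now answer the question of section 1 for deterministic methods in high dimension.

- In the maximum and spectral norms, a method of even order $p$ can attain the optimal rate of order $p+2$, up to logarithms. By (6.1), no further smoothness improves the exponent.
- For $p+2\le q<\infty$, the best rate on $\mathcal F(L,M)$ with fixed $L>0$ and $M$ is exactly $\Theta(k^{-(p+2)})$, for oracles of order $p$ and $p+1$.
- For $2\le q\le p+2$, the exponent in (6.1) is that of the methods of order $p+1$ in [5]. Hence, an $\ell_q$-norm with $q\ge2$ allows a gain of more than one order in the exponent if and only if $q>p+2$.

We do not know whether the logarithm of the dimension in (5.2) is necessary.

## 7. Appendix

For diagonal matrices, the following bound is elementary and holds with the first power of the logarithm. A related inequality for AdaGrad-type matrix updates was proved in [17].

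**Lemma 7.1.** *Let $G_0=I$ and $G_t=G_{t-1}+G_{t-1}^{1/2}P_tG_{t-1}^{1/2}$, where $0\preceq P_t\preceq I$. If $G_k\preceq\kappa I$, then*

$$
\sum_{t=1}^kP_t\preceq\frac2{\pi^2}(4+\ln\kappa)^2I.
$$

*Proof.* Let $E_t=G_t-G_{t-1}$, so that $0\preceq E_t\preceq G_{t-1}$. For $s>0$, put $R_t=R_t(s)=(G_t+sI)^{-1}$. The matrix $X=R_{t-1}^{1/2}E_tR_{t-1}^{1/2}$ satisfies $0\preceq X\preceq I$. Hence,

$$
R_{t-1}-R_t=R_{t-1}^{1/2}\big[I-(I+X)^{-1}\big]R_{t-1}^{1/2}\succeq\tfrac12R_{t-1}E_tR_{t-1}.
$$

For any vector $z$ of unit Euclidean length, summation gives

$$
\sum_{t=1}^k\|E_t^{1/2}R_{t-1}(s)z\|_2^2\le2\Big(\frac1{1+s}-\frac1{\kappa+s}\Big)\le\frac{2\kappa}{(1+s)(\kappa+s)}.
$$

Further, $z^TP_tz=\|E_t^{1/2}G_{t-1}^{-1/2}z\|_2^2$ and $G_{t-1}^{-1/2}=\frac1\pi\int_0^\infty s^{-1/2}R_{t-1}(s)\,ds$. By Minkowski's integral inequality,

$$
\Big(\sum_{t=1}^kz^TP_tz\Big)^{1/2}\le\frac{\sqrt2}\pi\int_0^\infty\sqrt{\frac\kappa{s(1+s)(\kappa+s)}}\,ds.
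$$

On $(0,1]$, $[1,\kappa]$, and $[\kappa,\infty)$, the integrand is at most $s^{-1/2}$, $s^{-1}$, and $\sqrt\kappa\,s^{-3/2}$, respectively. So the integral does not exceed $4+\ln\kappa$. $\square$
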